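# Minimax Rates for Modal Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Keywords:** principal component analysis, mode estimation, minimax lower bound

## Abstract

Modal principal component analysis (MPCA) extracts minor components one after another, each as the direction whose projected density has the highest peak. Its objective function is known to converge, but the attainable accuracy of the components has been unknown. This study determines the minimax rate of every minor component when the projected densities are $\beta$-Hölder, the data have $p$ moments, and each maximum is quadratically separated. The bounds match up to constants, except at no more than three values of $p$ for each $\beta$, where they match up to $n^{o(1)}$. Under the smoothness and moment assumptions with which MPCA was introduced, the rate for the $k$-th component is $(\log n/n)^{1/6^k}$. MPCA attains this rate, and no estimator improves on it. For $\beta>2$, the classical rate of mode estimation is attainable for the first component only above an explicit moment threshold, and for later components only above a second, larger threshold.

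## 1 Introduction

Principal component analysis (PCA) can be made robust by replacing the variance of the projected data with another measure of spread (Li and Chen, 1985; Croux and Ruiz-Gazen, 2005). In modal PCA (MPCA), Sando and Hino (2020) use the height of the projected density at its mode. They proved that the kernel estimate of this density converges uniformly over locations and directions, at the rate $n^{-1/q}$ for any $q>4$. Their proof assumes a finite first moment and projected densities with bounded derivatives. They observed that the rate falls short of the standard ones for density and mode estimation, attributed this to the interplay of location and direction, and left its improvement open.

The standard rates are well understood. Kernel estimation of a mode goes back to Parzen (1962). For a univariate density of smoothness $\beta\ge2$ with a nondegenerate peak, the optimal rate is $n^{-(\beta-1)/(2\beta+1)}$ (Romano, 1988; Tsybakov, 1990; Donoho and Liu, 1991). Klemelä (2005) and Arias-Castro et al. (2022) study adaptation. Modal linear regression (Kemp and Santos Silva, 2012; Yao and Li, 2014) also searches for a hyperplane of high density, under conditions on the conditional error density and on the covariates.

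These problems involve a single maximization. In MPCA, each component is constrained by the earlier ones and inherits their errors. For regular robust dispersions, this changes the asymptotic variance but not the rate (Cui et al., 2003). We show that for MPCA it can change the rate at every stage, whatever estimator is used. To our knowledge, no minimax rate was previously available for any of its components. The contributions are as follows.

- We find the regularity of the projected density as a function of the direction. Smoothness $\beta$ in the location and $p$ moments yield the exponent $\beta p/(p+\beta+1)$.
- We prove matching upper and lower bounds for every minor component and principal subspace. Under the assumptions of Sando and Hino (2020), the optimal rate for the objective function is $(\log n/n)^{1/3}$. With quadratically separated maxima, the optimal rate for the $k$-th component is $(\log n/n)^{1/6^k}$.
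- We determine how many moments are needed for the standard rate of mode estimation. For $\beta=3$, the threshold is $14/3$ for the first component and $8$ for the later ones.

Section 2 defines the model and the estimators. Section 3 states the results, and Section 4 gives examples. The proofs are in the appendices.

## 2 Notation and Proposed Approach

Let $X,X_1,\dots,X_n$ be i.i.d. with law $P$ on $\mathbb R^d$, where $d\ge2$ is fixed. For $v\ne0$, let $f(m,v)$ be the density of $v^\top X$ at $m$. Thus $f(\lambda m,\lambda v)=f(m,v)/|\lambda|$. On $\Theta=\mathbb R\times\mathcal S^{d-1}$ we write $\theta=(m,v)$ and use the distance
$$D(\theta,\theta')=\min\{1,|\theta-\theta'|,|\theta+\theta'|\}.$$
An orthogonal matrix acts by $U\theta=(m,Uv)$. For a function $K$ on $\mathbb R$, put $K_h(z)=K(z/h)/h$.

Let $l$ be the largest integer strictly below $\beta$. The norm $\|g\|_\beta$ is the sum of the supremum norms of $g,\dots,g^{(l)}$ and the $(\beta-l)$-Hölder constant of $g^{(l)}$.

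**Definition 2.1 (Model).** Let $\beta,p,L,c>0$ and $1\le k\le d-1$. The class $\mathcal P_k$ consists of the laws with the following properties.

- **B.1** $\mathrm E|X|^p\le L$.
- **B.2** $\|f(\cdot,v)\|_\beta\le L$ for every $v\in\mathcal S^{d-1}$.
- **B.3** There are $\theta_j=(m_j,v_j)$, $j\le k$, with $v_1,\dots,v_k$ orthonormal, such that
$$f(\theta_j)-f(\theta)\ge c\,D(\theta,\theta_j)^2\quad\text{for all }\theta=(m,v)\in\Theta\text{ with }v\perp v_1,\dots,v_{j-1}.$$

The vector $v_j$ is the population minor component $\mathrm{MC}_j$. For $\beta=p=1$, B.1 and B.2 are the distributional assumptions in Appendix A of Sando and Hino (2020), with Lipschitz continuity in place of a bounded derivative. Condition B.3 plays the role of an eigenvalue gap and makes the components identifiable.

For smooth densities we let the bandwidth depend on the norm of the observation. Fix an even Schwartz function $K$ whose Fourier transform has compact support and equals one near zero. Fix a smooth, radially nonincreasing function $\chi_0$ that equals one for $|x|\le1$ and zero for $|x|\ge2$. Put $\chi_j(x)=\chi_0(x/2^j)-\chi_0(x/2^{j-1})$ for $j\ge1$, and for $j\ge0$ put
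$$t_j=2^{-jp/(\beta+1)},\qquad h_j=(t_j^\beta/n)^{1/(2\beta+1)}.$$

**Definition 2.2 (Estimator).** For $\beta<2$, let $\phi$ be the standard normal density and set
$$\hat f(m,v)=\frac1n\sum_{i=1}^n\phi_h(m-v^\top X_i),\qquad h=(\log n/n)^{1/(2\beta+1)}.\tag{1}$$
For $\beta\ge2$, set
$$\hat f(m,v)=\frac1n\sum_{i=1}^n\ \sum_{j\ge0:\,2^{jp}\le n}\chi_j(X_i)K_{h_j}(m-v^\top X_i).\tag{2}$$
In both cases, $\hat\theta_k=(\hat m_k,\hat v_k)$ maximizes $\hat f$ over $\Theta$ subject to $v\perp\hat v_1,\dots,\hat v_{k-1}$.

The maxima exist because $\hat f$ is continuous, vanishes as $|m|\to\infty$, and has a nonnegative integral in $m$. With (1), the estimator is MPCA itself. In (2), more distant observations receive smaller bandwidths.

The loss $\mathrm{err}_k$ may be read in either of two ways. It is the angle between the estimated and true lines for $\mathrm{MC}_k$. Alternatively, it is the spectral distance, that is, the largest principal angle, between the estimated and true principal subspaces $\{v_1,\dots,v_k\}^\perp$. All results hold for both losses. Constants $C$ may depend on $d,\beta,p,L,c$ and on the fixed auxiliary functions.

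## 3 Theoretical Properties

The rates are expressed through
$$\gamma=\frac{\beta p}{p+\beta+1},\qquad p^*=\frac{(\beta+1)(2\beta+1)}{\beta(\beta-1)}\quad(\beta\ge2).$$
We call $p$ *critical* if $\gamma\in\{1,2\}$, or if $\beta\ge2$ and $p=p^*$. Theorems 3.1–3.4 assume that $p$ is not critical.

### 3.1 Convergence of the Objective Function

For the objective function, the supremum over directions costs nothing in the rate. The upper bound below is a routine application of empirical process theory.

**Theorem 3.1 (Uniform rate).** *Let $\beta<2$. Under B.2, the estimator (1) satisfies*
$$\mathrm E\sup_\Theta|\hat f-f|\le C(\log n/n)^{\beta/(2\beta+1)}.$$
*For large $L$ and small $c$, no estimator of $f$ has a supremum error of smaller order in probability, uniformly over $\mathcal P_1$.*

### 3.2 Regularity in the Direction

An error in the earlier components rotates the feasible set of the next one. The following theorem bounds the resulting change in the increments of $f$. Note that B.2 assumes smoothness in $m$ only.

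**Theorem 3.2 (Effect of a rotation).** *Assume B.1 and B.2. Let $U$ be orthogonal with $\|U-I\|\le\epsilon\le s\le1$, and let $D(\theta,\theta')\le s$. Then*
$$|f(U\theta)-f(\theta)-f(U\theta')+f(\theta')|\le C\omega(\epsilon,s),\qquad
\omega(\epsilon,s)=\begin{cases}\epsilon^\gamma,&\gamma<1,\\ \epsilon s^{\gamma-1},&1<\gamma<2,\\ \epsilon s,&\gamma>2.\end{cases}$$

### 3.3 Minimax Rates of the Minor Components

Define
$$r_n=\begin{cases}(\log n/n)^{\frac{\beta}{4\beta+2}},&\beta<2,\\[2pt]
n^{-\frac{\beta(\beta+1)}{2(\beta+1)(2\beta+1)-p\beta(\beta-2)}},&\beta\ge2,\ p<p^*,\\[2pt]
n^{-\frac{\beta-1}{2\beta+1}},&\beta\ge2,\ p>p^*,\end{cases}
\qquad
\kappa=\begin{cases}\gamma/2,&\gamma<1,\\ 1/(3-\gamma),&1<\gamma<2,\\ 1,&\gamma>2,\end{cases}$$
and
$$r_{n,k}=r_n^{\,\kappa^{k-1}}.$$
The exponent $\kappa$ is chosen so that $s=\epsilon^\kappa$ solves $s^2=\omega(\epsilon,s)$. Balancing a perturbation against quadratic growth in this way is standard in optimization (Bonnans and Shapiro, 2000).

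**Theorem 3.3 (Upper bound).** *The estimator of Definition 2.2 satisfies*
$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P_k}P(\mathrm{err}_k>A\,r_{n,k})=0.$$

Our main result is that none of the losses in this bound can be avoided.

**Theorem 3.4 (Lower bound).** *There are $L_0,c_0,a>0$, depending only on $d,\beta,p$, such that for $L\ge L_0$ and $c\le c_0$,*
$$\liminf_{n\to\infty}\ \inf_{\text{estimators}}\ \sup_{P\in\mathcal P_k}P(\mathrm{err}_k\ge a\,r_{n,k})\ge\frac14.$$
*The supremum may be restricted to laws with infinitely differentiable densities.*

The construction adds thin, wide sheets of small mass to a Gaussian law. One signed sheet, which $n$ observations cannot reliably detect, tilts the first component by about $\pm r_n$. All other sheets are the same under both hypotheses and may be disclosed to the statistician. When $\gamma<2$, the sheets of stage $j$ convert a tilt $\pm\epsilon$ of $\mathrm{MC}_{j-1}$ into a tilt of order $\pm\epsilon^\kappa$ of $\mathrm{MC}_j$. The main work is to do this at all stages at once while preserving B.3.

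At a critical $p$, both theorems hold up to a factor $n^{o(1)}$. Indeed, the exponents extend continuously, $L_0$ and $c_0$ are locally uniform in $p$, and B.1 implies the same condition for every smaller $p$ with $L+1$ in place of $L$.

## 4 Examples and Discussion

Table 1 lists several cases.

| $\beta$ | $p$ | $\kappa$ | $\mathrm{MC}_1$ | $\mathrm{MC}_2$ |
|---|---|---|---|---|
| 1 | 1 | $1/6$ | $(\log n/n)^{1/6}$ | $(\log n/n)^{1/36}$ |
| 1 | 2 | $1/4$ | $(\log n/n)^{1/6}$ | $(\log n/n)^{1/24}$ |
| 2 | 2 | $2/5$ | $n^{-1/5}$ | $n^{-2/25}$ |
| 3 | 1 | $3/10$ | $n^{-12/53}$ | $n^{-18/265}$ |
| 3 | 6 | $5/6$ | $n^{-2/7}$ | $n^{-5/21}$ |
| 3 | $>8$ | $1$ | $n^{-2/7}$ | $n^{-2/7}$ |

Table 1: Minimax rates. Each further component multiplies the exponent by $\kappa$.

The first row is the original setting of MPCA. The leading principal component is the orthogonal complement of $d-1$ minor components. Estimating it to a small accuracy $\varepsilon$ therefore takes $\varepsilon^{-6^{d-1}}$ observations in the worst case, up to a logarithmic factor.

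Smoothness cannot replace moments. For $p=1$, the exponent of $r_n$ stays below $1/3$ however large $\beta$ is, whereas the standard exponent tends to $1/2$. For $\beta>2$ and noncritical $p$, the standard rate is attainable for $\mathrm{MC}_1$ exactly when $p>p^*$. For $\mathrm{MC}_k$ with $2\le k\le d-1$, it is attainable exactly when $p>2(\beta+1)/(\beta-2)$.

The deterioration with $k$ is caused by roughness in the direction. If $f$ is also assumed to have uniformly bounded second derivatives on $\Theta$, then Theorem 3.2 holds with $\omega=\epsilon s$, and our proof gives the upper bound $r_n$ for every component.

## Conclusion

We determined how far the convergence theory of MPCA can be improved. The objective function converges at the standard rate. The components in general do not, and their optimal rates depend jointly on the smoothness, the number of moments, and the stage of extraction. The logarithmic factors at critical $p$ remain open, as does adaptation to unknown $\beta$ and $p$.

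## Appendix A: Proof of Theorem 3.1

Since $\phi$ has bounded variation, the functions $x\mapsto\phi(b+u^\top x)$ form a class whose $L^2(Q)$ covering numbers are bounded by a fixed power of the inverse radius, uniformly in $Q$ (Nolan and Pollard, 1987, Lemma 22). If the members $g$ of such a class satisfy $|g|\le1$ and $\mathrm Eg(X)^2\le\sigma^2\le1/4$, then
$$\mathrm E\sup_g\Big|\sum_{i=1}^n\{g(X_i)-\mathrm Eg(X)\}\Big|\le C\Big\{\sqrt{n\sigma^2\log(1/\sigma)}+\log(1/\sigma)\Big\}$$
(Giné and Guillou, 2001, Proposition 2.1). By B.2, this applies to $\phi((m-v^\top x)/h)$ with $\sigma^2=Ch$. Hence $\mathrm E\sup|\hat f-\mathrm E\hat f|\le C\sqrt{\log n/(nh)}$. The bias is at most $Ch^\beta$, which proves the upper bound.

Suppose that an estimator of $f$ had error $o_p(r_n^2)$ uniformly over $\mathcal P_1$. By B.3, a point maximizing it to within $r_n^2/\log n$ would estimate $\theta_1$ with error $o_p(r_n)$. This contradicts Theorem 3.4, whose proof does not use the present theorem. ∎

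## Appendix B: Proof of Theorem 3.2

Let $\Omega=\mathbb R\times\{1/2<|v|<2\}$. We first show that the projections remain smooth when $P$ is cut off smoothly at any scale $R\ge1$. The proof represents a function as a superposition of ridge functions, as in Radon inversion and ridgelet analysis (Candès, 1999).

**Lemma B.1.** *Assume B.2. Let $\chi\in C_c^\infty(\mathbb R^d)$, and let $\psi$ be a Schwartz function whose Fourier transform has compact support in $\mathbb R\setminus\{0\}$. For $0<h\le1\le R$ and $(m,v)\in\Omega$,*
$$\big|\mathrm E\,\chi(X/R)\psi_h(m-v^\top X)\big|\le Ch^\beta.$$

**Proof.** After rescaling and rotating, we may take $v=e_1$ and $h\le2$. Write $x=(x_1,x')$ and fix an integer $N\ge\beta+1$. Taylor's formula gives
$$\chi(x/R)=\sum_{l<N}\frac{(x_1-m)^l}{l!\,R^l}\,\partial_1^l\chi(m/R,x'/R)+O(|x_1-m|^N).$$
The remainder contributes $O(h^{N-1})$. Each function $s^l\psi(s)$ satisfies the hypothesis on $\psi$. It therefore suffices to bound $\mathrm E\,\eta(X'/R)\psi_h(m-X_1)$ for $\eta$ in a bounded subset of $C_c^\infty(\mathbb R^{d-1})$.

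Write $\psi(s)=\int\tilde\psi(\lambda)e^{i\lambda s}d\lambda$ and $\eta(y)=\int\tilde\eta(\xi)e^{-i\xi^\top y}d\xi$. The substitution $\xi=\lambda z$ yields
$$\eta(y)\psi(s)=\int_{\mathbb R^{d-1}}\psi^z(s-z^\top y)\,dz,\qquad
\psi^z(s)=\int\tilde\psi(\lambda)\tilde\eta(\lambda z)|\lambda|^{d-1}e^{i\lambda s}d\lambda.$$
Since $\tilde\psi$ is supported away from zero, all moments of $\psi^z$ vanish, and $|\psi^z(s)|\le C_M(1+|z|)^{-M}(1+|s|)^{-M}$ for every $M$. The expectation to be bounded equals
$$\int\mathrm E\,(\psi^z)_h\big(m-X_1-hz^\top X'/R\big)\,dz.$$
The variable $X_1+hz^\top X'/R$ is a unit projection multiplied by a factor of at least one, so its density has Hölder norm at most $L$. Subtracting the Taylor polynomial of this density at $m$ bounds the integrand by $Ch^\beta\int|s|^\beta|\psi^z(s)|\,ds$. This is integrable in $z$. ∎

Put $f_j^h(m,v)=\mathrm E\,\chi_j(X)K_h(m-v^\top X)$. Then $f_j^{h/2}-f_j^h$ has the form treated in the lemma, with $\psi=K_{1/2}-K$ and $R=2^j$. Each differentiation in $(m,v)$ replaces $\psi$ by $\psi'$ and produces a factor $1/h$, possibly together with a coordinate of $X$. That coordinate is absorbed into the cutoff at the cost of a factor $2^j$. Also, B.1 gives $\mathrm E\chi_j(X)\le Ct_j^{\beta+1}$. Thus, on $\Omega$, for $h\le1$ and $l=0,1,2$,
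$$|\nabla^l(f_j^{h/2}-f_j^h)|\le Ch^\beta(2^j/h)^l,\qquad|\nabla^lf_j^{t_j}|\le Ct_j^\beta(2^j/t_j)^l.\tag{3}$$

By (3), $f_j^{2^{-i}h}$ converges uniformly as $i\to\infty$. Its limit $f_j$ is the continuous version of the projected density of the measure $\chi_jP$. Summing geometric series gives
$$|f_j-f_j^h|\le Ch^\beta,\qquad0\le f_j\le Ct_j^\beta,\qquad|\nabla(f_j-f_j^h)|\le C2^jh^{\beta-1}\ \text{ if }\beta>1.\tag{4}$$
In particular $f=\sum_jf_j$. Hence $f$ is the sum of the blocks $f_j^{t_j}$ and $f_j^{h/2}-f_j^h$, where $h=2^{-i}t_j$ and $i,j\ge0$. We assign the index $i=0$ to $f_j^{t_j}$.

Give a block $g$ the width $w=2^{-i-j}t_j\le1$. Since $t_j^\beta=(2^{-j}t_j)^\gamma$, (3) reads
$$|\nabla^lg|\le C2^{-i(\beta-\gamma)}w^{\gamma-l}.$$
We may assume $\epsilon\le1/4$, since $f$ is bounded. If $s<1$, we may also assume $|\theta-\theta'|\le s$, since $f$ is even. The mean value theorem, along segments that stay in $\Omega$, gives
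$$|g(U\theta)-g(\theta)-g(U\theta')+g(\theta')|\le C2^{-i(\beta-\gamma)}w^\gamma\min\{1,\ \epsilon/w,\ \epsilon s/w^2\}.$$
The third bound uses $|\nabla(g\circ U-g)|\le C\epsilon(\|\nabla^2g\|_\infty+\|\nabla g\|_\infty)$. When $s=1$, it follows from the second bound.

For fixed $i$, the widths form a geometric sequence in $(0,1]$. Split the sum over $j$ at $w=\epsilon$ if $\gamma<1$, split it at $w=s$ if $1<\gamma<2$, and use the third bound throughout if $\gamma>2$. In each case the sum is at most $C2^{-i(\beta-\gamma)}\omega(\epsilon,s)$. This is summable in $i$ because $\gamma<\beta$. ∎

## Appendix C: Proof of Theorem 3.3

Put $\xi=\hat f-f$ and $\tau=p\beta/\{(\beta+1)(2\beta+1)\}$, so that $h_j=h_02^{-j\tau}$ with $h_0=n^{-1/(2\beta+1)}$. For $\beta\ge2$, the condition $p<p^*$ is equivalent to $\tau(\beta-1)<1$, and
$$r_n=h_0^{\beta/\{2-\tau(\beta-2)\}}\quad(p<p^*),\qquad r_n=h_0^{\beta-1}\quad(p>p^*).\tag{5}$$

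**Lemma C.1.** *For every $\theta_0\in\Theta$ and $r_n\le s\le1$,*
$$\mathrm E\sup_{D(\theta,\theta_0)\le s}|\xi(\theta)-\xi(\theta_0)|\le Cr_ns.$$

**Proof.** For $\beta<2$, Theorem 3.1 gives the bound $Cr_n^2$. Let $\beta\ge2$. By (4), the shells omitted from (2) contribute at most $Cn^{-\beta/(\beta+1)}\le Ch_0^{2\beta-2}\le Cr_n^2$.

Fix a retained shell $j$, so that $h_j\le t_j$. Write $h=h_j$ and $w=w_j=2^{-j}h_j$. Let $Z$ be the $j$-th term of (2) minus its mean $f_j^h$. For $l\le2$, each coordinate of $w^l\nabla^lZ$ is a centered average of i.i.d. variables bounded in absolute value by
$$Y=C\chi_j(X)h^{-1}(1+|m-v^\top X|/h)^{-2}.$$
We have $Y/n\le C/(nh)\le Ch^\beta$. Put $\sigma^2(\theta)=\mathrm EY^2/n$. The bounds on $f_j$ and on $\mathrm E\chi_j(X)$ give
$$\sigma^2(\theta)\le Ch^{2\beta},\qquad\int\sigma^2(m,v)\,dm\le Ch^{2\beta}.\tag{6}$$
For $N>d+1$, Rosenthal's inequality therefore gives
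$$\mathrm E|w^l\nabla^lZ(\theta)|^N\le Ch^{\beta(N-2)}\sigma^2(\theta).$$
We combine this with Morrey's inequality: for smooth $g$,
$$|g(\theta)|^N\le Cw^{-d-1}\int_{B(\theta,w/4)}\big(|g|^N+w^N|\nabla g|^N\big).$$

If $s\ge w$, take $g=Z$. The integral of $\sigma^2$ over the $w/4$-neighborhood of $\{D(\theta,\theta_0)\le s\}$ is at most $Cs^{d+1}h^{2\beta}$. This follows from the first bound in (6) if $s<1$, and from the second if $s=1$. Hence $\mathrm E\sup|Z|\le Ch^\beta(s/w)^\eta$, where $\eta=(d+1)/N$.

If $s<w$, evenness of $Z$ lets us restrict to $|\theta-\theta_0|\le s$. Take $g=w\nabla Z$ on the segments joining $\theta_0$ to these points. This gives $\mathrm E\sup|Z(\theta)-Z(\theta_0)|\le Ch^\beta s/w$.

By (4), the increments of the bias $f_j^h-f_j$ obey the same two bounds. The retained shells thus contribute at most
$$C\sum_jh_j^\beta\min\{s/w_j,(s/w_j)^\eta\}.$$
Here $h_j^\beta=h_0^{\beta-\alpha}w_j^\alpha$ with $\alpha=\beta\tau/(1+\tau)$, and $w_j$ decreases geometrically from $h_0$.

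If $p>p^*$, then $\alpha>1$ and the sum is at most $Ch_0^{\beta-1}s=Cr_ns$. If $p<p^*$, then $\alpha<1$. Choose $N$ so that $\eta<\alpha$ and split the sum at $w_j=s$. By (5), the result is at most $Ch_0^{\beta-\alpha}s^\alpha=Cr_n^{2-\alpha}s^\alpha\le Cr_ns$. ∎

We now use the usual peeling argument (van der Vaart and Wellner, 1996, Section 3.2). Apply Markov's inequality in Lemma C.1 at dyadic values of $s$. With probability at least $1-CA^{-1/2}$,
$$\sup_{D(\theta,\theta_j)\le s}|\xi(\theta)-\xi(\theta_j)|\le A^{-1/2}s^2\quad\text{for all }j\le k\text{ and }s\ge Ar_n.\tag{7}$$
Take $A$ with $5A^{-1/2}\le c/2$. On the event (7), we show by induction that $D(\hat\theta_j,\theta_j)\le C_Ar_{n,j}$ for large $n$.

Suppose that this holds before stage $j$. After a choice of signs, Gram–Schmidt orthogonalization provides an orthogonal $U$ with $Uv_i=\hat v_i$ for $i<j$ and $\|U-I\|\le\epsilon=C_A'r_{n,j-1}$. For $j=1$, take $U=I$ and $\epsilon=0$.

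Put $\theta=U^{-1}\hat\theta_j$ and $s=D(\theta,\theta_j)$. The point $\theta$ is feasible for the population problem. The point $U\theta_j$ is feasible for the empirical one, so $\hat f(U\theta)\ge\hat f(U\theta_j)$. If $s\ge\max\{\epsilon,Ar_n\}$, then B.3, Theorem 3.2 and (7) give
$$\begin{aligned}cs^2&\le f(\theta_j)-f(\theta)\le C\omega(\epsilon,s)+f(U\theta_j)-f(U\theta)\\&\le C\omega(\epsilon,s)+\xi(U\theta)-\xi(U\theta_j)\le C\omega(\epsilon,s)+5A^{-1/2}s^2.\end{aligned}$$
Thus $s\le C\epsilon^\kappa$. In all cases $D(\hat\theta_j,\theta_j)\le s+\epsilon\le C\epsilon^\kappa+Ar_n$, which completes the induction. Both losses are at most $C\max_{j\le k}D(\hat\theta_j,\theta_j)$. ∎

## Appendix D: Proof of Theorem 3.4

The construction uses a small constant $\delta>0$. In this appendix, $C$ and $c_1$ depend only on $d,\beta,p$. The symbols $o(\cdot)$ and $\asymp$ refer to $n\to\infty$ with $\delta$ fixed. For a signed density $\mu$, we write $f_\mu$ for its projected density.

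### Sheets

Let $u$ be a unit vector, and let $x^\perp$ be the projection of $x$ onto $u^\perp$. Let $g$ and $\nu$ be smooth functions supported in $[-2,2]$ and in the unit ball of $u^\perp$, respectively. For $|b|\le1$ and $0<t\le1\le R$ with $t^{\beta+1}R^p\le1$, define the *sheet*
$$\mu[u,b,t,R;g,\nu](x)=t^\beta g\Big(\frac{u^\top x-b}{t}\Big)R^{1-d}\nu(x^\perp/R).$$

**Lemma D.1.** *A sheet $\mu$ has the following properties.*

1. *If $u^\top v>0$, then*
$$f_\mu(m,v)=\frac{t^\beta}{u^\top v}\Psi\Big(\frac{m-bu^\top v}{t\,u^\top v},\frac{Rv^\perp}{t\,u^\top v}\Big),\qquad\Psi(y,W)=\int g(y-W^\top x)\nu(x)\,dx.$$
*The function $\Psi$ and each of its derivatives are $O((1+|y|+|W|)^{-1})$.*
2. *Where $|v^\perp|\ge1/2$ and $|v|\le2$, the function $f_\mu$ and each of its derivatives are $O(t^{\beta+1}/R)$.*
3. *We have $\int|\mu|\le Ct^{\beta+1}$ and $\int|x|^p|\mu|\le C$. For unit $v$, we have $|f_\mu|\le Ct^\beta$ and $\|f_\mu(\cdot,v)\|_\beta\le C$.*

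**Proof.** The formula in part 1 is a change of variables. Each derivative of $\Psi$ is the integral of a bounded function over the part of the unit ball lying in a slab of width $4/|W|$. This set is empty if $|y|>|W|+2$, which proves the decay. Part 2 follows by differentiating
$$f_\mu(m,v)=\frac{t^{\beta+1}}R\int g(z)\,f_\nu\Big(\frac{m-(b+tz)u^\top v}R,\,v^\perp\Big)dz.$$
The integral bounds in part 3 follow from the definition and $t^{\beta+1}R^p\le1$. For unit $v$, either part 2 applies or $|u^\top v|\ge1/2$. In the latter case, part 1 gives $|\partial_m^lf_\mu|\le C_lt^{\beta-l}$ for all $l$, which implies the remaining bounds. ∎

### Construction

Let $\nu_0$ be a smooth radial probability density in the unit ball of $\mathbb R^{d-1}$. Put $\sigma_1=\int x_1^2\nu_0$ and, if $d\ge3$, $\sigma_2=\int x_1^2x_2^2\nu_0$. Fix the following smooth profiles supported in $[-2,2]$.

- $G$ is even, $0\le G\le1$, and $G=1$ on $[-1,1]$.
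- $g_1$ is odd and equals $-y$ near zero. $g_2$ is even and equals $-y^2/2$ near zero. Both are supported in $[-1,1]$ and bounded by one in absolute value.
- $g_3$ and $g_4$ are even and attain their maximum, one, only at zero, where their second derivatives are negative. Moreover $g_3\ge0$ and $\int g_4=0$.

A *plateau* at stage $j$ is the sheet $\mu[e_j,0,t,R;G,\nu_0]$.

Let $\varphi$ be the density of $\mathcal N(0,\operatorname{diag}(1,\dots,d))$, and put $a_j=(2\pi j^3)^{-1/2}$. Let $j_0=k$ if $\gamma>2$, and $j_0=1$ otherwise. Each stage $j\le k$ receives some sheets and a scale $s_j$. Stages $j<j_0$ receive no sheets and $s_j=r_n$.

Stage $j=j_0$ receives a signed sheet $\mu_*$ of integral zero, called the *signal*.

**(S1) $\beta<2$.** Put $h=(\delta\log n/n)^{1/(2\beta+1)}$ and $s_1=\delta h^{\beta/2}$. Let $\tilde u=e_1+s_1e_2$ and $u=\tilde u/|\tilde u|$. For an offset $b\in4h\mathbb Z\cap[0,s_1]$, set $\mu_*=\mu[u,b,h,1;g_4,\nu_0]$. All estimates below are uniform in $b$.

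**(S2) $\beta\ge2$.** Put $R=1$ if $\beta=2$ or $p>p^*$. Otherwise put $R=h_0^{-(\beta-2)/\{2-\tau(\beta-2)\}}$, which tends to infinity. Let $t=R^{-p/(\beta+1)}$ and $h=h_0R^{-\tau}$. By (5),
$$nh^{2\beta+1}=t^\beta,\qquad h^{\beta-2}R^2\le1,\qquad h^{\beta-1}R=r_n,\qquad h\le t.\tag{8}$$
For the last inequality when $R>1$, note that $t=h^{p(\beta-2)/(2\beta+2)}$ and $p^*(\beta-2)<2\beta+2$. Set
$$\mu_*=\delta\,\mu[e_j,0,h,R;g_1,x_{j+1}\nu_0],\qquad s_j=\delta\sigma_1r_n/a_j.$$
If $R>1$, also add the plateau with parameters $t,R$.

Each stage $j_0<j\le k$ receives two *relay* sheets. Given a width $\ell$, put $t=\ell^{\gamma/\beta}$ and $R=t/\ell$, so that $t^{\beta+1}R^p=1$.

**(R1) $\gamma<1$.** Put $\ell=\delta s_{j-1}$ and $s_j=\delta t^{\beta/2}$. Let $\tilde u_\pm=e_j\pm(s_je_{j+1}-s_{j-1}e_{j-1})$ and $u_\pm=\tilde u_\pm/|\tilde u_\pm|$. Add both sheets $\mu[u_\pm,0,t,R;g_3,\nu_0]$.

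**(R2) $1<\gamma<2$.** Define $\ell$ by $\ell^{3-\gamma}=s_{j-1}/\delta$, and put $s_j=\delta\sigma_2\ell/a_j$. Add the plateau and $\mu[e_j,0,t,R;g_2,x_{j-1}x_{j+1}\nu_0]$. Their sum is nonnegative.

In both relay cases,
$$s_j\asymp s_{j-1}^\kappa,\qquad s_{j-1}=o(s_j),\qquad t^{\beta+1}/R=\ell^{\gamma+1}=o(s_{j-1}).\tag{9}$$
Since $s_{j_0}\asymp r_n$, we always have $s_k\asymp r_{n,k}$.

Let $q$ be the sum of $\varphi$ and all the sheets, divided by its integral $\Lambda=1+o(1)$. For large $n$, the signal is dominated by $\varphi$ when its $R$ equals one, and by its plateau otherwise. Hence $q$ is a smooth probability density. By Lemma D.1, it satisfies B.1 and B.2 with a constant $L_0$.

### Minor Components of the Construction

**Lemma D.2.** *For small $\delta$ and large $n$, the density $q$ satisfies B.3 with a constant $c_0>0$ depending only on $d$. Its minor components are*
$$v_j=e_j+o(r_n)\quad(j<j_0),\qquad v_j=e_j+s_je_{j+1}+o(s_j)\quad(j_0\le j\le k).$$

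**Proof.** We use induction on $j$.

*Step 1: Local coordinates.* Write the points near $(0,e_j)$ as $(y,e_j+w)/|e_j+w|$ with $w\perp e_j$. Let $w_<$ and $w_>$ collect the coordinates below and above $j$. By the induction hypothesis, orthogonality to $v_1,\dots,v_{j-1}$ amounts to $w_<=w^0+Bw_>$, where
$$w^0=-s_{j-1}e_{j-1}+o(s_{j-1}),\qquad B=o(s_{j-1})\qquad\text{if }j>j_0,\tag{10}$$
and $w^0,B=o(r_n)$ if $j\le j_0$. In either case $w^0=o(s_j)$. Thus $z=(y,w_>)$ parametrizes the feasible points $\theta(z)$ near $(0,e_j)$. We work in the chart $|z|\le\rho_0$, with a small $\rho_0$ depending only on $d$.

The Gaussian term is $f_\varphi(m,v)=\phi(m/\sigma)/\sigma$, where $\sigma^2=\sum_i i\,(e_i^\top v)^2$. At feasible points outside the chart and its negative, it lies below $f_\varphi(0,e_j)$ by a constant. The sheets contribute $o(1)$ uniformly. It therefore suffices to locate the maximum and prove quadratic growth within the chart.

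*Step 2: The other stages.* Let $F(z)$ be the contribution to $\Lambda f_q(\theta(z))$ of $\varphi$ and of the sheets of all stages other than $j$. If stage $j$ has a plateau, add $t^\beta|e_j+w|$ to $F$. By part 2 of Lemma D.1, $F$ converges in $C^2$ to the Gaussian term with $w_<=0$. The Hessian of this limit at zero is $-a_j\operatorname{diag}(1,1,2,\dots,d-j)$. We claim that
$$-CI\preceq\nabla^2F\preceq-\tfrac12a_jI\ \text{ on the chart},\qquad\nabla F(0)=o(s_j).\tag{11}$$
The Hessian bounds hold for small $\rho_0$. Since $w^0=o(s_j)$, it remains to bound the gradient in $(y,w)$ at $(0,0)$.

If a signed density $\mu$ is even in $x_j$, then $f_\mu(y,e_j+w)=f_\mu(-y,e_j-w)$, so its gradient there is zero. The same is true of $t^\beta|e_j+w|$. The only terms not covered are the signal and the relay sheets of stages $i=j\pm1$. By part 2 of Lemma D.1, the signal contributes $O(h^{\beta+1})=o(r_n)$. By (9), those relay sheets contribute $o(s_{i-1})=o(s_j)$. This proves (11).

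For $j<j_0$, (11) already gives the assertion. For the other stages, let $H(z)$ be the contribution of the sheets of stage $j$, excluding any plateau.

*Step 3: Cases (S2) and (R2).* In case (S2), put $\ell=h/R$. Then
$$H=\delta h^\beta|e_j+w|\,\Psi(y/h,w/\ell),$$
and (8) gives $\|\nabla^2H\|\le C\delta h^\beta/\ell^2\le C\delta$.

In case (R2), $\Psi$ is odd in $W_{j-1}$. Hence $\Psi=W_{j-1}\tilde\Psi$, where $\tilde\Psi$ and its derivatives are bounded, and
$$H=\ell^{\gamma-1}|e_j+w|\,w_{j-1}\tilde\Psi(y/t,w/\ell).$$
By (10), the affine function $w_{j-1}$ and its gradient are bounded by $2s_{j-1}$ on the chart. Since $\ell\le t$, we again get $\|\nabla^2H\|\le Cs_{j-1}\ell^{\gamma-3}=C\delta$.

In both cases $s_j\le C\delta\ell$. For a small $c_1$ and $|z|\le c_1\ell$, the profiles are evaluated only where they are polynomials. In this region, respectively,
$$H=\delta\sigma_1r_n|e_j+w|\,w_{j+1},\qquad H=-\sigma_2\ell^{\gamma-2}|e_j+w|\,w_{j-1}w_{j+1}.$$
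Both formulas give $\nabla H=a_js_j(e_{j+1}+o(1))$ there, where $e_{j+1}$ also denotes the unit vector of the coordinate $w_{j+1}$.

For small $\delta$, we have $\nabla^2(F+H)\preceq-\frac14a_jI$ on the chart. The maximizer $\bar z$ of $F+H$ therefore satisfies $|\bar z|\le5s_j\le c_1\ell$. The stationarity equation and (11) then give $\bar z=s_je_{j+1}+o(s_j)$.

A plateau contributes at most $t^\beta|e_j+w|$, with equality for $|z|\le c_1\ell$. Hence $\Lambda f_q(\theta(z))\le(F+H)(z)$, with equality at $\bar z$. Quadratic growth follows from strong concavity.

*Step 4: Cases (S1) and (R1).* In case (S1), put $t=\ell=h$. In case (R1), put $\tilde u=\tilde u_+$, $u=u_+$ and $b=0$. In both cases,
$$t^\beta=s_j^2/\delta^2,\qquad\ell\le t\to0,\qquad\ell=o(s_j).$$
Set $z_*=(b|\tilde u|,s_je_{j+1})$, and introduce $\zeta=(\zeta_0,\zeta')$ by $z=z_*+(t\zeta_0,\ell\zeta')$. By Step 1,
$$e_j+w-\tilde u=\ell\{\zeta'+o(1+|\zeta'|)\}.$$
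For the sheet with normal $u$, the argument of $\Psi$ is
$$\frac1{u^\top(e_j+w)}\Big(\zeta_0-\frac bt\,u^\top(e_j+w-\tilde u),\ \frac{(e_j+w-\tilde u)^\perp}{\ell}\Big).$$
Identify $u^\perp$ with $e_j^\perp$ by a rotation tending to the identity. The argument is then a ratio of affine functions of $\zeta$ with convergent coefficients, and it equals $\zeta+o(1+|\zeta|)$ uniformly on the chart. Consequently, $t^{-\beta}$ times the contribution of this sheet tends to $\Psi(\zeta)$ in $C^2$ on bounded sets of $\zeta$. By the decay of $\Psi$, the difference also tends to zero uniformly on the chart.

In case (R1), consider the other sheet. The vector $e_j+w-\tilde u_-$ is orthogonal to $e_j$, and its coordinate $j-1$ equals $-(2+o(1))s_{j-1}$ throughout the chart. The argument of $\Psi$ therefore has norm at least $1/\delta$, and the sheet contributes at most $C\delta t^\beta$. For bounded $\zeta$, coordinate $j+1$ of the same vector is $(2+o(1))s_j$. The argument then tends to infinity, while its derivatives in $\zeta$ stay bounded. On bounded sets of $\zeta$, this sheet thus contributes $o(t^\beta)$ in $C^2$.

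The function $\Psi$ attains its maximum, one, only at the origin, where its Hessian is negative definite. Choose $\rho,\eta>0$, independent of $\delta$, such that $\nabla^2\Psi\prec0$ for $|\zeta|\le\rho$ and $\Psi\le1-3\eta$ for $|\zeta|\ge\rho$. Let $\mathcal E$ be the ellipsoid $\{z:|\zeta|\le\rho\}$. For small $\delta$ and large $n$, the function $H$ is concave on $\mathcal E$, and
$$H(z)-H(z_*)\le\begin{cases}o(s_j^2),&z\in\mathcal E,\\-\eta s_j^2/\delta^2,&z\notin\mathcal E.\end{cases}$$
Moreover, (11) and $|z_*|\le2s_j$ give
$$F(z)-F(z_*)\le Cs_j^2-\tfrac18a_j|z|^2.$$

Let $\bar z$ maximize $F+H$ on $\mathcal E$. Comparison with $z_*$ shows that $|\bar z|\le Cs_j$. Strong concavity gives quadratic growth on $\mathcal E$. Outside $\mathcal E$, for small $\delta$,
$$(F+H)(\bar z)-(F+H)(z)\ge(\eta/\delta^2-C)s_j^2+\tfrac18a_j|z|^2\ge\tfrac1{16}a_j|z-\bar z|^2.$$
Finally, $\bar z\in\mathcal E$ implies $\bar w_>=s_je_{j+1}+O(\ell)$, and Step 1 gives $\bar w_<=o(s_j)$. This completes the induction. ∎

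### Reduction to Testing

We finish with Le Cam's method (see Tsybakov, 2009, Chapter 2). Let $T=\operatorname{diag}((-1)^i)_{i\le d}$ and $q_0=q-\mu_*/\Lambda$. The probability density $q_0$ is invariant under $T$. Indeed, $T$ preserves $\varphi$, the plateaus and the sheets in (R2), and it exchanges the two sheets in (R1).

Put $Q_0=q_0^{\otimes n}$. Let $Q=q^{\otimes n}$ in case (S2). In case (S1), let $Q$ be the average of $q^{\otimes n}$ over the $M$ offsets $b$.

In case (S2), we have $|\mu_*|\le C\delta(h/t)^\beta q_0$ and $\int|\mu_*|\le C\delta h^{\beta+1}$. By (8), $\chi^2(q,q_0)\le C\delta^2/n$. Hence $\chi^2(Q,Q_0)\le e^{C\delta^2}-1$.

In case (S1), the same calculation gives $\chi^2(q,q_0)\le Ch^{2\beta+1}$. Signals with different offsets have integral zero, and their supports overlap only in null sets. Therefore
$$\chi^2(Q,Q_0)\le M^{-1}\exp(Cnh^{2\beta+1})=n^{C\delta}/M.$$
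Since $M\ge\delta h^{\beta/2-1}/4$ and $\beta<2$, this tends to zero for small $\delta$.

In both cases, we can fix $\delta$ so that $Q$ is within total variation distance $1/4$ of $Q_0$ for large $n$. Let $Q'$ be the image of $Q$ when $T$ is applied to every observation. Since $Q_0$ is invariant, $Q$ and $Q'$ are within distance $1/2$.

Both $Q$ and $Q'$ are mixtures of product laws from $\mathcal P_k$. By Lemma D.2, their $k$-th minor components are, up to sign,
$$e_k+s_ke_{k+1}+o(s_k)\qquad\text{and}\qquad e_k-s_ke_{k+1}+o(s_k).$$
Likewise, the $(k,k+1)$ entries of the projectors onto their first $k$ minor components are $s_k+o(s_k)$ and $-s_k+o(s_k)$. For either loss, the two families of targets are thus at least $(2+o(1))s_k$ apart.

Any estimator defines a test between $Q$ and $Q'$ that is correct whenever $\mathrm{err}_k<s_k/2$. The two error probabilities of a test sum to at least $1/2$. Hence $\mathrm{err}_k\ge s_k/2$ with probability at least $1/4$ under some law in one of the mixtures. Since $s_k\asymp r_{n,k}$, the theorem follows. ∎
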